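# Bandlimited Fields in Two or More Dimensions Can Be Sampled Near the Nyquist Rate by Location-Unaware Sensors on Crossing Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location-unaware mobile sensor follows a known line and records noisy field values at the points of an unknown renewal process. This work asks how many such readings are needed to estimate an *arbitrary* bounded, static, periodic field of bandwidth $b$ on the $d$-dimensional unit cube. The lines are axis-parallel, and they and their mean sampling rates are chosen in advance. The normalized spacings and the zero-mean noise have unknown distributions of bounded variance.

For a fixed small mean-squared error, the answer is shown to be $\Theta(b^2)$ for $d=1$, between orders $b^2\log b$ and $b^2(\log b)^{2+o(1)}$ for $d=2$, and $\Theta(b^d)$ for $d\ge3$. With known locations it is $\Theta(b^d)$. Ignorance of the locations thus costs a factor $b$ on a line, a polylogarithmic factor in the plane, and only a constant factor in space.

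The use of many sampling rates is essential. For $d\geq2$ and at most $J$ distinct rates, the answer is $b^{d+1/\kappa_J+o(1)}$, where $\kappa_J=\sum_{i<J}(d-1)^i$. The lower bounds are proved for Poisson sampling and Gaussian noise.

## I. Introduction

Consider a sensor which crosses a region along a known straight line, with no positioning device and at an irregular speed. Its readings arrive in order, but their locations are unknown. Kumar [1] modeled these locations by a renewal process. He showed that a one-dimensional field of fixed bandwidth can be estimated with mean-squared error $O(1/n)$ from about $n$ readings. Multidimensional fields and the optimality of the error were left open.

The dependence on the bandwidth $b$ decides whether this way of sampling is affordable. At rate $n$, the sensor drifts by about $n^{-1/2}$ from its nominal position. The drift is less than a wavelength only if $n$ is at least of order $b^2$, the square of the Nyquist rate. Covering a $d$-dimensional cube by order $b^{d-1}$ such lines takes order $b^{d+1}$ readings, although the field has only $(2b+1)^d$ degrees of freedom.

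It will be shown that the extra factor $b$ can be almost entirely removed when $d\ge2$. The reason is that lines can cross. A few lines are sampled densely. Their estimated values at the crossings are passed to twice as many lines, which can be sampled at a lower rate, and so on. On most lines the sensor drifts by many wavelengths, and the field need not contain any landmark from which the drift could be recovered. Even so, the field can be estimated.

The main results concern axis-parallel lines chosen in advance, and the worst case over bounded fields of bandwidth $b$. The model is specified in Section II.

1. Mean-squared error $\varepsilon$ is attained with $O(b^d\varepsilon^{-1}\log^3(1/\varepsilon))$ readings if $d\ge3$. If $d=2$, it is attained with $O(b^2(\log b)^2\varepsilon^{-1}\log^3(\varepsilon^{-1}\log b))$ readings. The estimate uses neither the spacing distribution nor the noise distribution (Theorem 3.1).

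2. For small $\varepsilon$ and large $b$, order $b^d/\varepsilon$ readings are necessary. In addition, order $b^2$ are necessary if $d=1$, and order $b^2\log b$ if $d=2$ (Theorem 4.3).

3. For $d\geq 2$, fixed small $\varepsilon$, and at most $J$ distinct sampling rates, the optimal number of readings is $b^{d+1/\kappa_J+o(1)}$ (Theorem 4.4). In the plane this is $b^{2+1/J+o(1)}$. With a single rate, neither crossing nor repeating lines improves the exponent $d+1$.

*Prior art:* The $O(1/n)$ law for one-dimensional fields is due to Kumar [1], [2]. Salgia and Kumar [3] extended it to fields that evolve by a linear partial differential equation. Rastogi and Kumar [4] studied two-dimensional fields on random paths, and examined location-unawareness by simulation. Sampling along lines with known locations is treated by Unnikrishnan and Vetterli [5]. Uniqueness under constraints on unknown locations is treated by Elhami et al. [6]. No earlier guarantee below order $b^{d+1}$, valid for all fields in the present model, is known to the author.

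Crossing lines are used in practice, as tie lines in surveying and as orthogonal scans for drift correction in microscopy [7]. A similar dependence on dimension occurs in estimation from relative measurements on lattices [8], [9]. There, differences between neighboring unknowns are observed directly. Here it is not known which readings belong to a crossing, and the field is arbitrary.

The aggregation rule used below adapts the chaining forecaster of Gaillard and Gerchinovitz [10], followed by the online-to-batch conversion of [11]. The lower bounds use Assouad's method [12] and a moment-matching device in the spirit of [13].

*Notation:* The $L^2$ norm on the unit interval or cube is $\|\cdot\|$. Constants $C,c>0$ may change from line to line. They depend only on $d$ and the parameters $\lambda,\sigma$ below, unless stated otherwise.

*Organization:* Section II gives the models. Section III constructs the estimate, and Section IV finds the sampling rates that are necessary. Section V concludes. The longer calculations are in the appendices.

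## II. Field model, sampling process, measurement-noise model, and distortion

### A. Field model

Let $\mathcal G_b$ be the set of real fields
$$g(x)=\sum_{k\in\{-b,\dots,b\}^d}\hat g[k]\,e^{2\pi \mathrm i\,k\cdot x},\qquad \|g\|_\infty\le1 .$$
The integer $b$ is known. The restriction $f$ of $g$ to an axis-parallel line is a trigonometric polynomial of degree at most $b$. Bernstein's inequality gives
$$\|f^{(q)}\|_\infty\le(2\pi b)^q,\qquad q\ge0. \tag{1}$$

### B. Renewal process based sampling model

A *traverse* consists of an axis-parallel line across $[0,1]^d$ and a rate $n>0$, both known. The sensor starts at coordinate $0$ and samples at $S_i=X_1+\dots+X_i$, as long as $S_i\le1$. The number of readings is $M$. The spacings $X_i$ are positive and i.i.d., with
$$\mathbb EX_i=1/n,\qquad \operatorname{Var}(nX_i)\le\lambda,$$
where $\lambda\geq1$ is fixed. This includes the bounded spacings of [1] and exponential spacings. Neither the $S_i$ nor their distribution is known.

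A *plan* is a finite list of traverses with prescribed directions and rates. The positions of the lines may be drawn at random before sampling begins. The *budget* $N$ is the sum of the rates. Since $n-1\le\mathbb EM\le n+\lambda$ by Wald's identity and Lorden's inequality [14], the budget measures the expected number of readings.

### C. Measurement-noise model

A traverse returns the sequence $Y_i=f(S_i)+W_i$, $1\le i\le M$. The $W_i$ are i.i.d., independent of the spacings, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. Different traverses have independent spacings and noise, possibly with different distributions. These variables are also independent of the positions of the lines.

The *Poisson–Gaussian model* is the special case of exponential spacings and $\mathcal N(0,\sigma^2)$ noise.

### D. Distortion criterion

The distortion of an estimate $\widehat G$ is $\mathbb E\|\widehat G-g\|^2$. Let $N^*(b,\varepsilon)$ be the infimal budget for which some plan and estimate have distortion at most $\varepsilon$, for every $g\in\mathcal G_b$ and all distributions allowed above. Let $N_J^*(b,\varepsilon)$ be the same quantity for plans with at most $J$ distinct rates.

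## III. Field estimation from crossing traverses

**Theorem 3.1.** *Let $d\ge2$, $b\ge3$ and $0<\varepsilon\le1/4$. Then*
$$N^*(b,\varepsilon)\le
\begin{cases}
C\,\dfrac{b^2(\log b)^2}{\varepsilon}\,\log^3\dfrac{\log b}{\varepsilon}, & d=2,\\[3mm]
C\,\dfrac{b^d}{\varepsilon}\,\log^3\dfrac1\varepsilon, & d\ge3.
\end{cases}$$
*The plans use at most $Cb^{d-1}$ traverses. The estimates do not depend on the spacing and noise distributions.*

The proof has three parts. A single traverse gives the field on its line up to a small random warp. Estimates at the crossings are then used to undo the effect of the warp. Finally, this step is repeated on finer and finer grids.

### A. One traverse

**Lemma 3.2.** *Let $n\ge16b$, and let $q\ge1$ be an integer. From the readings of a traverse one can compute a $71b$-Lipschitz function $F:\mathbb R\to[-1,1]$, constant on $(-\infty,0]$ and on $[M/n,\infty)$, with the following property. There is a process $V$ on $[0,1]$, determined by the spacings, such that*
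$$\mathbb E\int_0^1|F(x+V(x))-f(x)|^2dx\le C\Big(\frac{qb}{n}+4^{-q}\Big). \tag{2}$$
*Moreover, $0,V(y_1),\dots,V(y_r)$ is a martingale whenever $y_1\le\dots\le y_r$, and $\mathbb EV(1)^2\le C/n$.*

The proof is in Appendix A. Ignoring the warp gives
$$\mathbb E\|F-f\|^2\le C\big(qb/n+4^{-q}+b^2/n\big). \tag{3}$$

### B. Passing estimates through crossings

The next lemma is deterministic. For $0\le j\le q$, let $\mathcal H_j$ be a finite indexed family of functions on $[0,1]$, each bounded in magnitude by $\eta_j$. Let $\pi_j$ be a positive probability distribution on $\mathcal H_j$. Given pairs $(x_t,z_t)$, $1\le t\le m$, define recursively
$$v_t=\sum_{j=0}^q\sum_{\phi\in\mathcal H_j}p_{j,t}(\phi)\,\phi,\qquad r_t=v_t(x_t)-z_t, \tag{4}$$
where $p_{j,t}$ is the probability distribution
$$p_{j,t}(\phi)\propto\pi_j(\phi)\exp\Big(-\frac{\sum_{s<t}r_s\phi(x_s)}{2(q+1)\eta_j^2}\Big).$$

**Lemma 3.3.** *For any function $f$ and any $\phi_j\in\mathcal H_j$, with $\Phi=\sum_j\phi_j$,*
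$$\sum_t|v_t(x_t)-f(x_t)|^2\le\sum_t|z_t-f(x_t)|^2+2\sum_t|\Phi(x_t)-f(x_t)|^2+4(q+1)\sum_j\eta_j^2\log\frac1{\pi_j(\phi_j)}.$$

The proof is in Appendix B. The lemma leads to the key step of this work.

**Proposition 3.4.** *Let $1\le m\le b$ be an integer and let $0<\delta\le1/16$. Consider a traverse at rate $n=b^2/(m\delta)$. Its restriction $f$ may be random, but is independent of its spacings and noise.*

*Let $(x_t,z_t)$, $1\le t\le m$, be observed random pairs. Assume that each $x_t$ is uniform on $[0,1]$, and is independent of the collection formed by $f$, the spacings, the noise, and the pairs with index less than $t$. Then there is an estimate $v$ with*
$$\mathbb E\|v-f\|^2\le\frac1m\sum_{t=1}^m\mathbb E|z_t-f(x_t)|^2+C\delta\log^3\frac1\delta. \tag{5}$$

The errors $z_t-f(x_t)$ may be biased and dependent. They enter (5) with coefficient exactly one. A larger coefficient would compound to a power of $b$ over the $\log b$ repetitions below.

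*Proof:* Put $q=\lceil\log_2(1/\delta)\rceil$ and take $F,V$ from Lemma 3.2. Since $b/n\le\delta$, the right side of (2) is at most $Cq\delta$.

*The estimate.* Let $k(x)=\max\{1,\lceil mx\rceil\}$. For $0\le j\le q$, put
$$w_j=2^{-j}/b,\qquad \eta_j=213\cdot2^{-j},\qquad R_j=\lceil(1+M/n)/w_j\rceil .$$
For $u\in\{-R_j,\dots,R_j\}^m$, with $u_0=0$, define
$$F_{j,u}(x)=F(x+w_ju_{k(x)}),\qquad \ell(u)=\sum_{k=1}^m|u_k-u_{k-1}|.$$
Let $\mu_j(u)$ be the probability distribution proportional to $e^{-q\ell(u)}$. Its normalizing sum is at most
$$\Big(\frac{1+e^{-q}}{1-e^{-q}}\Big)^m\le e^{3m\delta}.$$

Let $\mathcal H_0$ consist of the $F_{0,u}$, with $\pi_0=\mu_0$. For $j\ge1$, let $\mathcal H_j$ consist of the differences $F_{j,u}-F_{j-1,u'}$ clipped to $[-\eta_j,\eta_j]$, with $\pi_j=\mu_j\otimes\mu_{j-1}$. Run (4), and set $v=m^{-1}\sum_tv_t$.

*A short description of the warp.* Put $V_0=0$ and $V_k=V(k/m)$ for $1\le k\le m$. For each $j$, define a sequence $u^j$ starting from $u_0^j=0$. If $|V_k-w_ju^j_{k-1}|\le w_j$, keep $u^j_k=u^j_{k-1}$. Otherwise, update $u^j_k$ to an integer nearest to $V_k/w_j$. Thus
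$$|V_k-w_ju_k^j|\le w_j\quad\text{for all }k. \tag{6}$$

Count time $0$ as an update, and let $\Delta$ be the change of $V$ between two successive updates. Then $|\Delta|>w_j/2$. The corresponding jump of $u^j$ is at most $|\Delta|/w_j+1\le6\Delta^2/w_j^2$. The update times are stopping times. As in the proof of Lépingle's inequality [15], orthogonality of martingale increments gives
$$\mathbb E\,\ell(u^j)\le\frac{6\,\mathbb EV_m^2}{w_j^2}\le C4^jm\delta .$$

Clipping $u^j$ to $[-R_j,R_j]$ does not increase $\ell(u^j)$. It does not alter $F_{j,u^j}$ either, because $F$ is constant on both tails. Let $\phi_j\in\mathcal H_j$ be indexed by the clipped sequences $u^j,u^{j-1}$, or by $u^0$ if $j=0$. Then
$$\eta_j^2\,\mathbb E\log\frac1{\pi_j(\phi_j)}\le Cqm\delta. \tag{7}$$

*Approximation.* By (6),
$$|F_{j,u^j}-F_{j-1,u^{j-1}}|\le71b(w_j+w_{j-1})=\eta_j .$$
So none of these differences is clipped, and $\Phi=\sum_j\phi_j=F_{q,u^q}$. The martingale property gives
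$$\mathbb E\int_0^1|V(x)-V_{k(x)}|^2dx\le\frac1m\sum_k\mathbb E(V_k-V_{k-1})^2\le\frac C{mn}.$$
Together with (2), (6) and the Lipschitz bound, this yields
$$\mathbb E\|\Phi-f\|^2\le C\big(q\delta+4^{-q}+b^2/(mn)\big)\le Cq\delta. \tag{8}$$

The point $x_t$ is independent of $(f,\Phi,v_t)$. Take expectations in Lemma 3.3, divide by $m$, and use (7) and (8). This bounds $m^{-1}\sum_t\mathbb E\|v_t-f\|^2$ by the right side of (5). Convexity completes the proof. ♣

### C. Refining the grid

**Proposition 3.5.** *Let $d\ge2$. Choose integers*
$$1=m_0\le m_1\le\dots\le m_{K-1}\le b,\qquad m_K=2b+1,$$
*and numbers $\delta_0,\dots,\delta_{K-1}\in(0,1/16]$. There is a plan with rates $n_s=b^2/(m_s\delta_s)$ and at most $C\sum_sm_{s+1}^{d-1}$ traverses, together with an estimate, such that*
$$N\le Cb^2\sum_{s<K}\frac{m_{s+1}^{d-1}}{m_s\delta_s},\qquad
\mathbb E\|\widehat G-g\|^2\le C\sum_{s<K}\delta_s\log^3\frac1{\delta_s}. \tag{9}$$

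*Proof:* For each direction $a$ and each $s<K$, draw a list $Z_a^s$ of $m_s$ independent uniform points in $[0,1]$. Let $Z_a^K$ be an equispaced list of $2b+1$ points, with a uniform random shift modulo one. All lists are independent.

The algorithm maintains estimates of $g$ on a product grid. Let $e$ denote their expected squared error, averaged over the grid.

The first grid is the single point $Z_1^0\times\dots\times Z_d^0$. One traverse through it at rate $n_0$ gives $e\le C\delta_0\log(1/\delta_0)$, by (3) with $q=\lceil\log_2(1/\delta_0)\rceil$.

Now perform steps $(s,a)$ in lexicographic order, for $0\le s<K$ and $1\le a\le d$. Before step $(s,a)$ the grid is
$$Z_1^{s+1}\times\dots\times Z_{a-1}^{s+1}\times Z_a^s\times\dots\times Z_d^s .$$
Traverse each of its lines in direction $a$ at rate $n_s$. There are at most $m_{s+1}^{d-1}$ such lines. On each line, apply Proposition 3.4, with $x_t$ the entries of $Z_a^s$ and $z_t$ the current estimates there. Evaluate the resulting function at $Z_a^{s+1}$, and replace $Z_a^s$ by $Z_a^{s+1}$ in the grid.

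The independence hypothesis has to be checked. The restriction $f$ depends only on lists in the other directions, and the new traverse has fresh spacings and noise. This suffices for $s=0$, where there is only one pair.

For $s\ge1$, the list $Z_a^s$ is first used in step $(s-1,a)$, and there only as a list of evaluation points. The next $d-1$ steps are in the other directions. They act separately inside each hyperplane on which coordinate $a$ equals an entry of $Z_a^s$. Hence $z_t$ does not depend on any entry of $Z_a^s$ other than $x_t$. This verifies the hypothesis.

Each new evaluation point is uniform and independent of the function being evaluated and of $f$. Averaging (5) over the lines shows that the step increases $e$ by at most $C\delta_s\log^3(1/\delta_s)$.

The last grid is equispaced, with $(2b+1)^d$ points. Let $\widehat G$ be the trigonometric interpolant of the estimates on it. The discrete Parseval identity gives $\mathbb E\|\widehat G-g\|^2=e$. Adding the errors and the rates gives (9). ♣

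*Proof of Theorem 3.1:* Choose $K$ with $2^{K-1}\le b<2^K$, and put $m_s=2^s$ for $s<K$. Then $m_{s+1}\le4m_s$. So there are at most $Cb^{d-1}$ traverses, and
$$N\le Cb^2\sum_s\frac{m_s^{d-2}}{\delta_s} .$$

For $d\ge3$, take $\delta_s=\delta\,2^{-(K-1-s)/2}$. Both sums in (9) are dominated by their last terms. The budget is at most $Cb^d/\delta$, and the distortion is at most $C\delta\log^3(1/\delta)$. Choose $\delta=c\varepsilon/\log^3(1/\varepsilon)$.

For $d=2$, take $\delta_s=\delta$. The budget is at most $Cb^2K/\delta$, and the distortion is at most $CK\delta\log^3(1/\delta)$. Choose $\delta=c\varepsilon/(K\log^3(K/\varepsilon))$. ♣

*Remark 1:* The families $\mathcal H_j$ are exponentially large, but they need not be listed. Under $p_{j,t}$, the pairs $(u_k,u'_k)$ form a Markov chain in $k$ with polynomially many states. The value $v_t(x)$ depends only on the marginals at $k(x)$, which the forward–backward recursion computes. Apart from one convex quadratic program per traverse (Appendix A), the estimate takes a number of operations polynomial in $b$, $1/\varepsilon$ and the number of readings.

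*Remark 2:* Lemma 3.2 only needs the noise terms to be independent, centered and of bounded variance, conditionally on the locations. If $|W_i|\le w$ for a known $w$, each reading may be replaced by $(1+w)\operatorname{sign}(Y_i-U_i)$. Here the $U_i$ are independent dithers, uniform on $[-1-w,1+w]$, as in [16]. Theorem 3.1 then holds with one bit per reading, with $C$ depending on $w$.

*Remark 3:* Suppose $g$ is only within $\rho$ of $\mathcal G_b$ in the supremum norm. Treating the difference as a bounded error in the readings adds $C\rho^2$ to (2). It therefore adds $C\rho^2\log b$ to the final distortion. For a periodic Hölder ball of smoothness $s>0$, Jackson's theorem gives $\rho=O(b^{-s})$. Taking $\varepsilon=b^{-2s}$ yields the known-location rate $N^{-2s/(2s+d)}$, up to logarithms, for every $d\ge2$.

## IV. Sampling rates that every plan must contain

At fixed distortion, the plan of Section III has about $m^{d-1}$ traverses of rate about $b^2/m$ or more, for each dyadic $m$. The next theorem shows that such a hierarchy is needed. Slowly sampled lines, even in large numbers, cannot replace it.

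**Theorem 4.1.** *For each $d\ge1$ there is $\varepsilon_d>0$, depending only on $d$, with the following property. Fix $\gamma\in(0,1)$ and an integer $p\ge1$, and let $b$ be sufficiently large. Suppose that a plan with rates $n_l$ and budget $N\le b^{d+1}$ attains distortion at most $\varepsilon_d$ on all of $\mathcal G_b$ in the Poisson–Gaussian model. Then, for every integer $1\le m\le b^{1-\gamma}$,*
$$\sum_l\min\Big\{1,\Big(\frac{n_lm}{b^2}\Big)^p\Big\}\ge c\,m^{d-1}. \tag{10}$$
*The constant $c$ and the threshold for $b$ depend only on $d,\sigma,\gamma,p$.*

The difficult fields are sums of wave packets with unknown signs. Reversing the sign of a packet is almost the same as shifting it by half a wavelength, and the drift hides this shift.

Fix a nonzero smooth function $\alpha:\mathbb R\to[0,1]$ supported in $[1/3,2/3]$. Put $k=\lfloor b/2\rfloor$ and $\zeta=m/(2k)$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

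**Lemma 4.2.** *Let $f_+$ and $f_-$ agree outside an interval $[i/m,(i+1)/m]\subset[0,1]$. On this interval, let*
$$f_\pm(x)=\pm\beta\,\alpha(mx-i)\cos(2\pi kx+\vartheta),\qquad|\beta|\le1 .$$
*Let $P_\pm$ be the laws of the readings of a Poisson–Gaussian traverse at rate $n$, and put $\theta=nm/(4k^2)$. If $\theta\le1$ and $\zeta$ is below a constant depending on $p$, then*
$$H^2(P_+,P_-)\le C_{p,\sigma}\big(\theta^p+\theta\zeta^{2p-2}\big).$$

The proof is in Appendix C.

*Proof of Theorem 4.1:* The left side of (10) decreases with $p$, so it may be assumed that $p>1+d/(2\gamma)$. Split the cube into $m^d$ half-open boxes, indexed by $i\in\{0,\dots,m-1\}^d$. Put
$$\varphi_i(x)=\frac12\prod_{a=1}^d\alpha(mx_a-i_a)\,\cos\Big(2\pi k\sum_{a=1}^dx_a\Big),\qquad g_\omega=\sum_i\omega_i\varphi_i,$$
with independent uniform signs $\omega_i$. The supports of the $\varphi_i$ are disjoint. Since $k/m\to\infty$, the Riemann–Lebesgue lemma gives $\|\varphi_i\|^2\ge m^{-d}\|\alpha\|^{2d}/10$ for large $b$.

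Condition on the positions of the lines. Flipping $\omega_i$ affects only the traverses that meet box $i$, and Lemma 4.2 applies to each of them. Every line meets $m$ boxes. Also, $H^2\le2$, and $H^2$ is subadditive over independent traverses. Thus, for every $\omega$, the average over $i$ of the squared Hellinger distance caused by flipping $\omega_i$ is at most
$$Cm^{1-d}\Big[\sum_l\min\{1,(n_lm/b^2)^p\}+\frac{Nm}{b^2}\zeta^{2p-2}\Big].$$
The last term in brackets is $O(b^{d-\gamma(2p-2)})=o(1)$.

Suppose that (10) fails with a sufficiently small $c$. Then this average is at most $1/4$, and the average total variation distance is at most $1/2$. Any decision rule therefore gets at least a quarter of the signs wrong on average. Apply this to the signs of $\langle\widehat G,\varphi_i\rangle$. A wrong sign contributes at least $\|\varphi_i\|^2$ to the loss, so the average distortion over the $g_\omega$ is at least $\|\alpha\|^{2d}/40$.

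It remains to make the fields bandlimited. The factor multiplying the cosine in $g_\omega$ is smooth and periodic, and its derivatives of order $r$ are $O_r(m^r)$. Truncate its Fourier series to frequencies of magnitude at most $b-k$ in each coordinate. For $r>d$, the uniform error is $O_r(m^rb^{d-r})=O_r(b^{d-\gamma r})$. Taking $r$ large gives fields $\tilde g_\omega\in\mathcal G_b$ with $\|\tilde g_\omega-g_\omega\|_\infty\le b^{-d-1}$.

Even with the locations revealed, the relative entropy between the data for $g_\omega$ and for $\tilde g_\omega$ is at most $Nb^{-2d-2}/(2\sigma^2)=o(1)$. The estimate may be clipped to $[-1,1]$, which makes the loss bounded. Its distortions for the two fields then differ by $o(1)$. Any $\varepsilon_d\le\|\alpha\|^{2d}/50$ now gives a contradiction. ♣

From here on, $\varepsilon_d$ is also taken smaller than the constant $c_d$ of Appendix D.

**Theorem 4.3.** *Let $0<\varepsilon\le\varepsilon_d$, and let $b$ be sufficiently large. Then $N^*(b,\varepsilon)\ge cb^d/\varepsilon$. In addition,*
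$$N^*(b,\varepsilon)\ge cb^2\quad(d=1),\qquad N^*(b,\varepsilon)\ge cb^2\log b\quad(d=2).$$

*Proof:* The first bound holds even with known locations; see Appendix D. For the others, it may be assumed that $N\le b^{d+1}$. Take $\gamma=1/2$.

For $d=1$, use (10) with $m=p=1$.

For $d=2$, use $p=2$. Multiply (10) by $b^2/m$, and sum over the powers of two $m\le\sqrt b$. The right side is at least $cb^2\log b$. A traverse of rate $n$ contributes
$$n\sum_m\min\Big\{\frac{b^2}{nm},\frac{nm}{b^2}\Big\}\le4n$$
to the left side. Hence $4N\ge cb^2\log b$. ♣

For $d=1$ and fixed $\varepsilon$, the bound (3) shows that order $b^2$ is also sufficient. Together with Theorem 3.1, this gives the three regimes stated in the abstract.

**Theorem 4.4.** *Fix $d\ge2$, $J\ge1$ and $0<\varepsilon\le\varepsilon_d$. Let $\kappa_J=\sum_{i=0}^{J-1}(d-1)^i$. As $b\to\infty$,*
$$b^{d+1/\kappa_J-o(1)}\le N^*_J(b,\varepsilon)\le C_{J,\varepsilon}\,b^{d+1/\kappa_J}.$$

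*Proof:* Put $\kappa_0=0$, so that $\kappa_{i+1}=1+(d-1)\kappa_i$.

For the upper bound, let $\Omega=b^{1/\kappa_J}$. Apply Proposition 3.5 with $K=J$, with $m_s=\lfloor b\,\Omega^{-\kappa_{J-s}}\rfloor$ for $s<J$, and with all $\delta_s$ equal to a small constant depending on $J,\varepsilon$. For every $s$,
$$b^2m_{s+1}^{d-1}/m_s\le Cb^d\,\Omega^{\kappa_{J-s}-(d-1)\kappa_{J-s-1}}=Cb^d\Omega .$$

For the lower bound, it may be assumed that $N\le b^{d+1}$. Put $\Omega=\max\{1,N/b^d\}$, and write the rates as $n_l=b\rho_l$. Then $\sum_l\rho_l\le\Omega b^{d-1}$. Fix a small $\gamma>0$ and an integer $p>d/\gamma$. Constants may now depend on $\gamma$ and $p$.

Given $1\le r\le b^{1-\gamma}$, apply (10) with $m=\lfloor b^{1-\gamma}/r\rfloor$. A traverse with $\rho_l\le r$ contributes at most $\rho_lb^{-\gamma p}$. All such traverses together contribute at most $b^{d-\gamma p}=o(1)$. Consequently, at least $cm^{d-1}$ traverses have $\rho_l>r$. The smallest of these values satisfies
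$$r<\rho_l\le\frac{\Omega b^{d-1}}{cm^{d-1}}\le Br^{d-1},\qquad B:=C\Omega b^{\gamma(d-1)}\ge1 .$$

Start with $r_0=1$, and repeat this step as long as $r_i\le b^{1-\gamma}$. It produces strictly increasing values $r_1,r_2,\dots$ among the $\rho_l$, with $r_i\le B^{\kappa_i}$. There are at most $J$ distinct values, so $r_i>b^{1-\gamma}$ for some $i\le J$. Hence $B^{\kappa_J}>b^{1-\gamma}$, and
$$\Omega\ge c\,b^{(1-\gamma)/\kappa_J-\gamma(d-1)} .$$
Since $\gamma$ can be arbitrarily small, the result follows. ♣

## V. Concluding remarks

On a line, location-unaware sampling of all bandlimited fields requires the square of the Nyquist rate. With crossing lines and a hierarchy of sampling rates, the penalty at fixed distortion is polylogarithmic in the plane and constant in higher dimensions. The exponent attainable with any fixed number of rates was also determined.

Several questions remain. In the plane, the penalty lies between orders $\log b$ and $(\log b)^{2+o(1)}$. For $d\ge3$, the bounds differ by a factor $\log^3(1/\varepsilon)$. The lower bounds use exponential spacings, and they were not proved for the smaller class of bounded spacings in [1]. They also leave open whether adaptive plans, or lines in many directions, can do better.

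## Appendix A: Recovery of one line up to a martingale warp

*Blocks.* Put $\ell=\lfloor n/(16b)\rfloor$ and $h=\ell/n$, so that $1/(32b)\le h\le1/(16b)$. Define
$$T_j=S_{j\ell},\qquad U_j=jh-T_j,\qquad \nu(x)=\min\{j:T_j>x\},\qquad V(x)=U_{\nu(x)}.$$
Write $\nu=\nu(1)$ and $\tau=M/n$. Then $(\nu-1)h\le\tau<\nu h$.

Lorden's inequality [14] bounds the expected overshoot $\mathbb E(T_\nu-1)$ by $\mathbb ET_1^2/\mathbb ET_1$. With Wald's identity it gives $h\,\mathbb E\nu\le1+h+\lambda/n$. Thus $\mathbb E\nu\le Cb$ and $\mathbb E\tau\le C$.

The sequence $U_j$ is a centered random walk with step variance at most $\lambda h/n$. The $\nu(x)$ are integrable stopping times, nondecreasing in $x$. Optional stopping and Wald's second identity give the martingale property and $\mathbb EV(1)^2\le C/n$.

Set
$$\Delta_j=\frac1n+\max_{(j-1)\ell\le i\le j\ell}\Big|S_i-\frac in+U_{j-1}\Big|,\qquad \Lambda=b\sum_{j\le\nu}\Delta_j^2 .$$
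Note that $|U_j-U_{j-1}|\le\Delta_j$. The variable $\Delta_j$ depends only on the spacings in block $j$, and Doob's inequality gives $\mathbb E\Delta_j^2\le Ch/n$. By Wald's identity,
$$\mathbb E\Lambda\le Cb/n. \tag{11}$$

*Smoothing.* In this paragraph and the next, norms are in $L^2(0,\tau)$. Let $I_j=((j-1)h,jh]$. Define $Y(t)=Y_{\lceil nt\rceil}$ for $0<t\le\tau$, and $G(t)=f(t-U_j)$ for $t\in I_j$. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree less than $q$ on each $I_j\cap(0,\tau]$. There are three sources of error.

- On $I_j$, one has $|S_{\lceil nt\rceil}-(t-U_j)|\le2\Delta_j$. So the noiseless part of $Y$ is within squared distance $C\Lambda$ of $G$.
- Taylor's theorem, (1) and $2\pi bh\le1/2$ give $\|G-\Pi G\|^2\le4^{-q}\tau$.
- Given the spacings, the inner product of the noise part of $Y$ with any unit vector has mean zero and variance at most $\sigma^2/n$. The rank of $\Pi$ is at most $q\nu$.

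Therefore
$$\mathbb E\|\Pi Y-G\|^2\le C(qb/n+4^{-q}). \tag{12}$$

*Lipschitz projection.* Let $\mathcal L$ be the closed convex set of $71b$-Lipschitz functions from $[0,\tau]$ to $[-1,1]$ that are linear between the knots $i/n$. Let $F$ be the projection of $\Pi Y$ onto $\mathcal L$, extended by constants. If $M=0$, take $F=0$. On the closure of $I_j$, define
$$F_0(t)=(1-s)f(t-U_{j-1})+sf(t-U_j),\qquad s=t/h-(j-1).$$
This function is continuous and bounded by one. Its Lipschitz constant is at most $2\pi b+2/h\le71b$. Its linear interpolant $F_1$ at the knots thus belongs to $\mathcal L$. Moreover, $|F_1(t)-f(t-U_j)|\le Cb\Delta_j$ on the closure of $I_j$. Projection onto a convex set is nonexpansive, so (11) and (12) show that $e=F-F_1$ satisfies
$$\mathbb E\int_0^\tau e^2\le C(qb/n+4^{-q}). \tag{13}$$

*Return to spatial coordinates.* It will be shown that
$$\int_0^1|F(x+V(x))-f(x)|^2dx\le C\int_0^\tau e^2+C\Lambda. \tag{14}$$
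If $\tau<h$, then $T_1>1$. This forces $\Lambda\ge1/2$, and (14) is trivial. So assume $\tau\ge h$.

Let $K_j=[T_{j-1},T_j)\cap[0,1]$, on which $V=U_j$. If $\Delta_j>h$, then $|K_j|\le2\Delta_j\le64b\Delta_j^2$. Such blocks contribute at most $C\Lambda$.

Suppose $\Delta_j\le h$ and $x\in K_j$. Put $t=x+U_j$ and $t'=i/n$, where $S_i\le x<S_{i+1}$. Then $t'$ lies in $[0,\tau]$ and in the closure of $I_j$. The definition of $\Delta_j$ gives $|t-t'|\le2\Delta_j$. Consequently,
$$|F(t)-f(x)|\le|e(t')|+Cb\Delta_j .$$

The set $A=[t'-\Delta_j,t'+\Delta_j]\cap[0,\tau]$ has length at least $\Delta_j$. Since $e$ is $142b$-Lipschitz,
$$e(t')^2\le\frac2{\Delta_j}\int_Ae^2+Cb^2\Delta_j^2 .$$
Now $A$ lies within $3\Delta_j$ of $x+U_j$, and also inside $[(j-2)h,(j+1)h]$. Integrate over $K_j$, whose length is at most $2h$. The contribution of block $j$ is at most
$$C\int_{[(j-2)h,(j+1)h]\cap[0,\tau]}e^2+Cb\Delta_j^2 .$$
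Summing over $j$ proves (14). Together with (11) and (13), this proves Lemma 3.2. ♣

## Appendix B: The aggregation inequality

Put $\theta_j=1/(2(q+1)\eta_j^2)$, and let $\bar\phi_{j,t}$ be the mean of $\phi(x_t)$ under $p_{j,t}$. Hoeffding's lemma gives
$$\log\sum_\phi p_{j,t}(\phi)e^{-\theta_jr_t\phi(x_t)}\le-\theta_jr_t\bar\phi_{j,t}+\tfrac12\theta_j^2\eta_j^2r_t^2 .$$
The left sides telescope over $t$. Their sum is at least $\log\pi_j(\phi_j)-\theta_j\sum_tr_t\phi_j(x_t)$. Rearranging and summing over $j$ gives
$$\sum_tr_t\big(v_t(x_t)-\Phi(x_t)\big)\le2(q+1)\sum_j\eta_j^2\log\frac1{\pi_j(\phi_j)}+\frac14\sum_tr_t^2. \tag{15}$$

With all functions evaluated at $x_t$,
$$\begin{aligned}
(v_t-f)^2-(z_t-f)^2&=2r_t(v_t-\Phi)+2r_t(\Phi-f)-r_t^2\\
&\le2r_t(v_t-\Phi)+2(\Phi-f)^2-\tfrac12r_t^2 .
\end{aligned}$$
Sum over $t$ and use (15). The terms in $r_t^2$ cancel, which proves Lemma 3.3. ♣

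## Appendix C: The sign of a wave packet is hidden by the drift

*Changing coordinates.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is compactly supported in $(0,1)$ and equals one on $[1/4,3/4]$. Write $u=mx-i$. Assume that $p\zeta\le1/12$ and $p\zeta\|\chi'\|_\infty\le1/2$. For $0\le t\le p$, the map
$$\psi_t(x)=x+\frac{t\chi(u)}{2k}$$
is an increasing diffeomorphism of $[0,1]$. It is the identity outside the packet's interval, and $\psi_t'=1+t\zeta\chi'(u)$.

Let $f_t(x)=\beta\alpha(u+t\zeta)\cos(2\pi kx+\vartheta)$ on that interval, and $f_t=f_+$ elsewhere. Then $f_t=f_+\circ\psi_t$ for even integers $t$, and $f_t=f_-\circ\psi_t$ for odd integers $t$. Indeed, for $u\in[1/4,3/4]$ the map is a shift by $t$ half-wavelengths. On the rest of the interval both sides vanish.

Let $Q_t$ be the law of a Poisson process on $[0,1]\times\mathbb R$ with intensity
$$n\,\psi_t'(x)\,\mathfrak n_\sigma(y-f_t(x)),$$
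where $\mathfrak n_\sigma$ is the noise density. An increasing change of $x$ preserves the order of the points. By the Poisson mapping theorem, the $y$-coordinates, listed in order of $x$, have law $P_+$ for even $t$ and $P_-$ for odd $t$.

Let $L_t=dQ_t/dQ_0$ and
$$Z=\sum_{t=0}^p(-1)^t\binom pt L_t .$$
Under $Q_0$, the conditional expectation of $Z$ given the ordered readings is $2^{p-1}(1-dP_-/dP_+)$. Jensen's inequality gives
$$H^2(P_+,P_-)\le\int\Big(1-\frac{dP_-}{dP_+}\Big)^2dP_+\le\mathbb E_{Q_0}Z^2. \tag{16}$$

*The second moment.* For Poisson processes with intensity ratios $l_s,l_t$ relative to a finite intensity $\mu$, the exponential formula gives
$$\mathbb EL_sL_t=\exp\int(l_s-1)(l_t-1)\,d\mu .$$
Integrating out $y$ shows that $\mathbb E_{Q_0}L_sL_t=e^{E(s,t)}$, where $E(s,t)=(n/m)\,\Gamma(s\zeta,t\zeta)$ and
$$\Gamma(s,t)=\int_0^1\Big[(1+s\chi'(u))(1+t\chi'(u))\,e^{e_s(u)e_t(u)/\sigma^2}-1\Big]du,$$
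$$e_s(u)=\beta\big(\alpha(u+s)-\alpha(u)\big)\cos\big(2\pi k(u+i)/m+\vartheta\big).$$

Derivatives in $s$ and $t$ do not act on the cosine. Each partial derivative of $\Gamma$ is therefore bounded on $[0,p\zeta]^2$, uniformly in $k,m,i,\beta,\vartheta$. Also, $\Gamma(s,0)=\Gamma(0,t)=0$. Since $\theta=n\zeta^2/m$, every partial derivative of $E$ of total order $o$, with $0\le o\le2p$, is
$$O\big(\theta\zeta^{(o-2)_+}\big)\quad\text{on }[0,p]^2 .$$

The quantity $\mathbb E_{Q_0}Z^2$ is the mixed finite difference of $e^E$, of order $p$ in each variable. It is thus at most $\sup|\partial_s^p\partial_t^pe^E|$. This derivative is a finite sum of terms. Each term is $e^E$ times a product of $r\ge1$ derivatives of $E$ whose orders add up to $2p$. For $\theta\le1$, such a term is
$$O\big(\theta^r\zeta^{(2p-2r)_+}\big)=O\big(\theta^p+\theta\zeta^{2p-2}\big).$$
With (16), this proves Lemma 4.2. ♣

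## Appendix D: The lower bound with known locations

This standard argument is included for completeness. Let
$$\Psi(x)=\frac1{b+1}\sum_{|k|\le b}\Big(1-\frac{|k|}{b+1}\Big)e^{2\pi\mathrm ikx},\qquad \Psi_i(x)=\prod_{a=1}^d\Psi\Big(x_a-\frac{i_a}{b+1}\Big),$$
for $i\in\{0,\dots,b\}^d$. These Fejér kernels are nonnegative and sum to one. In one variable, the weights $1-|k|/(b+1)$ in each residue class modulo $b+1$ have squares summing to at least $1/2$. Parseval's identity therefore gives
$$\Big\|\sum_ic_i\Psi_i\Big\|^2\ge(2b+2)^{-d}\sum_ic_i^2. \tag{17}$$

Consider the fields $\beta\sum_i\omega_i\Psi_i\in\mathcal G_b$, with signs $\omega_i$ and
$$\beta^2=\min\{1,\sigma^2(b+1)^d/(4N)\}.$$
Reveal the locations in the Poisson–Gaussian model. Since $\sum_i\Psi_i^2\le1$, the relative entropies caused by flipping one sign sum to at most $2\beta^2N/\sigma^2$. Their average is at most $1/2$.

By Pinsker's inequality, any rule gets at least a quarter of the signs wrong on average. Apply this to the member of the family nearest to $\widehat G$. By (17), the worst-case distortion is at least $c_d\min\{1,\sigma^2b^d/N\}$, where $c_d>0$ depends only on $d$. ♣

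## References

[1] A. Kumar, "Bandlimited field sampling using mobile sensors in the absence of location information," arXiv:1509.03966, 2015.

[2] A. Kumar, "Bandlimited signal reconstruction from the distribution of unknown sampling locations," arXiv:1303.1285, 2013.

[3] S. Salgia and A. Kumar, "On bandlimited spatiotemporal field sampling with location and time unaware mobile sensors," arXiv:1710.09454, 2017.

[4] C. Rastogi and A. Kumar, "Mobile sensing of two-dimensional bandlimited fields on random paths," arXiv:1711.04114, 2017.

[5] J. Unnikrishnan and M. Vetterli, "Sampling high-dimensional bandlimited fields on low-dimensional manifolds," arXiv:1112.0136, 2011.

[6] G. Elhami, M. Pacholska, B. Béjar Haro, M. Vetterli, and A. Scholefield, "Sampling at unknown locations: Uniqueness and reconstruction under constraints," *IEEE Trans. Signal Process.*, vol. 66, no. 22, 2018.

[7] C. Ophus, J. Ciston, and C. T. Nelson, "Correcting nonlinear drift distortion of scanning probe microscopy from image pairs with orthogonal scan directions," arXiv:1507.00320, 2015.

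[8] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, vol. 27, no. 4, 2007.

[9] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

[10] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," in *Proc. COLT*, 2015, arXiv:1502.07697.

[11] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, no. 9, 2004.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

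[15] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Z. Wahrsch. Verw. Gebiete*, vol. 36, 1976.

[16] E. Masry, "The reconstruction of analog signals from the sign of their noisy samples," *IEEE Trans. Inf. Theory*, vol. 27, no. 6, 1981.
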